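\documentclass[twocolumn]{svjour3}
\smartqed
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\usepackage{mathptmx}
\begin{document}

\title{On the number of concave pieces needed to approximate a minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uniform approximation by a maximum of concave functions can require a number of pieces that is exponential in the dimension $n$. We prove that, over the unit cube, this growth disappears under two weaker notions of accuracy that suffice for minimization. Every bounded function has an approximation with $2n\lceil 1/\delta\rceil+1$ pieces whose epigraph is within Hausdorff distance $\delta$ of its own, in the maximum norm. Every $\mathcal{C}^2$ function with Hessian at most $2\mu I$ has an explicit approximation with $2n\lceil\sqrt{\mu n/\epsilon}\rceil+1$ pieces that reproduces its minimum to within $\epsilon$ under all linear perturbations. Neither construction uses auxiliary variables, and for small tolerances both counts are optimal in the worst case up to absolute constants. With $r$ auxiliary variables in $[0,1]$, and with variable bounds counted as constraints, the optimal worst-case number of constraints for epigraphical accuracy $\delta\le 1$ is $(n+r)\delta^{-n/(n+r)}$, again up to absolute constants. The approximations are not uniform and are not underestimators.
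\end{abstract}

A function $p:\mathbb{R}^n\to\mathbb{R}$ is piecewise-concave with $n_p$ pieces, in the sense of Zangwill \cite{Zangwill}, if
\begin{equation}
p(x)=\max_{i=1,\dots,n_p}p_i(x)
\end{equation}
for concave functions $p_i:\mathbb{R}^n\to\mathbb{R}$. Bunin \cite{Bunin} showed that such functions approximate $\mathcal{C}^2$ functions, univariate Lipschitz functions and separable Lipschitz functions uniformly over bounded sets. The motivation was to replace a nonlinear program by a reverse convex program, that is, one whose constraints are concave, and to solve the latter by enumerating active sets \cite{ERCP}. Each piece becomes a constraint, so the size of the resulting program is governed by $n_p$.

For uniform approximation, $n_p$ is large. The paraboloid construction of G\"o{\ss}, Burlacu and Martin \cite{GBM} uses one piece for each cell of an $n$-dimensional grid. Gaubert, McEneaney and Qu \cite{GMQ} obtain lower bounds of order $\epsilon^{-n/2}$ for quadratic pieces with a common Hessian. General concave pieces do not remove this obstacle. If $|p(x)-\|x\|_2^2|\le\epsilon$ on
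\[
\mathcal{X}=[0,1]^n,
\]
then concavity at the midpoint shows that two points with a common maximal piece are at most $\sqrt{8\epsilon}$ apart. Hence $n_p\ge(8\epsilon)^{-n/2}$. The established remedy is to add variables, either through a factorable decomposition \cite{ERCP} or through a lifted polyhedral description of a convex quadratic \cite{BTN}.

Minimization, however, does not need uniform accuracy. It is enough that the approximation is never much too low and is accurate somewhere near each point. Accordingly, we call $v$ a \emph{$\delta$-epi-approximation} of $f$ if for every $x\in\mathcal{X}$ there are $x',x''\in\mathcal{X}$ with
\begin{align}
\|x'-x\|_\infty&\le\delta, & v(x')&\le f(x)+\delta,\label{eq:E1}\\
\|x''-x\|_\infty&\le\delta, & f(x'')&\le v(x)+\delta.\label{eq:E2}
\end{align}
These conditions bound the Hausdorff distance between the epigraphs, which is a standard way of comparing minimization problems \cite[Chapter 7]{RW}. Royset \cite{Royset} studies piecewise-affine approximation in a distance of this type.

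To measure what additional variables can achieve, we also consider approximations
\begin{equation}\label{eq:lift}
v(x)=\min_{y\in[0,1]^r}p(x,y),
\end{equation}
where $p$ is piecewise-concave on $\mathbb{R}^d$ and $d=n+r$. The \emph{size} of (\ref{eq:lift}) is $m=n_p+2d$. This is the number of constraints, bounds included, of the reverse convex program that minimizes $t$ subject to $p_i(x,y)\le t$ and $(x,y)\in[0,1]^d$.

We prove the following.
\begin{enumerate}
\item For a $\mathcal{C}^2$ function with $\nabla^2f\preceq2\mu I$, explicit pieces, $2n\lceil\sqrt{\mu n/\epsilon}\rceil+1$ in number, reproduce the optimal value to within $\epsilon$ under every linear perturbation (Theorem~\ref{th:smooth}).
\item Every bounded function, separable or not, has a $\delta$-epi-approximation with $2n\lceil1/\delta\rceil+1$ pieces (Theorem~\ref{th:bounded}).
\item With $r$ auxiliary variables and $\delta\le1$, the best worst-case size of a $\delta$-epi-approximation lies between $\frac1{22}d\delta^{-n/d}$ and $35d\delta^{-n/d}$. For $\mathcal{C}^2$ functions and optimal values attained in the interior, the corresponding order is $d(\mu n/\epsilon)^{n/(2d)}$ when $\epsilon\le\mu n$ (Theorems~\ref{th:aux} and~\ref{th:lower}).
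\item Without auxiliary variables, the order $1/\delta$ is exact for each $\mathcal{C}^2$ function whose Hessian has two positive eigenvalues at some point (Theorem~\ref{th:each}).
\end{enumerate}

All the upper bounds come from one construction. We perturb the regular grid so that, at its nodes, $\|x\|_2^2$ can be recovered from the single linear form $x_1+\dots+x_n$. Behrend \cite{Behrend} likewise combined squared norms of lattice points with their encoding in a single number. Lawrence and Morris \cite{LM} gave finite sets of the same order of size whose complements are unions of few convex sets. The perturbation allows us to prescribe the function values at all the nodes as well.

\begin{lemma}[Approximation of the squared norm]\label{le:grid}
Let $q\ge1$ be an integer and let $0<\eta\le1/(nq)$. There are numbers $0=s_0<\dots<s_q=1$ with
\begin{equation}\label{eq:nodes}
0\le s_i-i/q\le\eta/4
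\end{equation}
such that the grid $G=\{s_0,\dots,s_q\}^n$ has the following property. For every $\gamma>0$, some piecewise-concave function $Q$ with $2nq+1$ pieces satisfies
\begin{equation}\label{eq:Q}
\begin{array}{ll}
Q(x)=\|x\|_2^2, & x\in G,\\[1mm]
Q(x)\ge\|x\|_2^2-\gamma,\quad & x\in\mathcal{X}.
\end{array}
\end{equation}
\end{lemma}

\begin{proof}
The map $s\mapsto s-\eta s(1-s)$ is an increasing bijection of $[0,1]$. Define $s_i$ by
\begin{equation}\label{eq:si}
s_i-\eta s_i(1-s_i)=i/q .
\end{equation}
This gives (\ref{eq:nodes}), and therefore
\begin{equation}\label{eq:gaps}
\frac{3}{4q}\le s_{i+1}-s_i\le\frac{5}{4q}.
\end{equation}
Put
\[
S(x)=\sum_{j=1}^nx_j,\qquad R(x)=\sum_{j=1}^nx_j(1-x_j).
\]
Then $\|x\|_2^2=S(x)-R(x)$, and $0\le R\le n/4$ on $\mathcal{X}$. Set $\rho=\gamma\eta/(2n)$, and let $Q$ be the maximum of the concave functions
\begin{align*}
A_k(x)&=S(x)-\frac1\eta\Big|S(x)-\frac kq\Big|,\\
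B_{j,i}(x)&=S(x)-\frac n4+\frac{nq}{\rho}(x_j-s_i)(s_{i+1}-x_j),
\end{align*}
where $0\le k\le nq$, $1\le j\le n$ and $0\le i<q$.

Let $g\in G$. Summing (\ref{eq:si}) over its coordinates gives an integer $k\in[0,nq]$ with
\begin{equation}\label{eq:decode}
S(g)-k/q=\eta R(g)\in[0,1/(4q)].
\end{equation}
Thus $k/q$ is the multiple of $1/q$ nearest to $S(g)$, and the largest of the $A$-pieces at $g$ equals $S(g)-R(g)$. No coordinate of $g$ lies strictly between consecutive nodes, so
\[
B_{j,i}(g)\le S(g)-n/4\le S(g)-R(g).
\]
This proves the first line of (\ref{eq:Q}).

Now let $x\in\mathcal{X}$. Suppose first that some coordinate $x_j\in[s_i,s_{i+1}]$ is at distance at least $\rho$ from both endpoints. By (\ref{eq:gaps}), $(x_j-s_i)(s_{i+1}-x_j)\ge3\rho/(8q)$. It follows that $B_{j,i}(x)\ge S(x)\ge\|x\|_2^2$.

Otherwise, $\|x-g\|_\infty<\rho$ for some $g\in G$. Each of $S$ and $R$ changes by at most $n\rho$ between $x$ and $g$. With $k$ as in (\ref{eq:decode}),
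\begin{align*}
A_k(x)&\ge S(x)-R(g)-n\rho/\eta\\
&\ge S(x)-R(x)-2n\rho/\eta=\|x\|_2^2-\gamma .
\end{align*}
This proves the second line. \qed
\end{proof}

The perturbation may be arbitrarily small, but it cannot be dropped. On the regular grid, two nodes whose indices agree modulo 2 have a node as their midpoint. A concave function that is at most $\|x\|_2^2$ at all nodes can therefore equal it at no more than $2^n$ of them. Interpolation on the regular grid thus needs at least $((q+1)/2)^n$ pieces.

\begin{theorem}[Approximation of $\mathcal{C}^2$ functions]\label{th:smooth}
Let $f$ be $\mathcal{C}^2$ over $\mathcal{X}$ with $\nabla^2f\preceq2\mu I$, where $\mu>0$. Let $\epsilon>0$, let $q\ge1$ be an integer, and let $G$ be the grid of Lemma~\ref{le:grid} with $\eta=1/(nq)$. There is a piecewise-concave $p$ with $2nq+1$ pieces such that
\begin{equation}\label{eq:interp}
p=f\ \mbox{ on }G,\qquad p\ge f-\epsilon\ \mbox{ on }\mathcal{X}.
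\end{equation}
If $q\ge\sqrt{\mu n/\epsilon}$, then
\begin{equation}\label{eq:value}
\Big|\min_{\mathcal{X}}(p+h)-\min_{\mathcal{X}}(f+h)\Big|\le\epsilon
\end{equation}
for every continuous $h$ such that $h-\mu\|x\|_2^2$ is concave on $\mathcal{X}$, and in particular for every linear $h$. In this case every minimizer of $p+h$ over $\mathcal{X}$ is $2\epsilon$-optimal for $f+h$.
\end{theorem}

\begin{proof}
The function $f_{ccv}=f-\mu\|x\|_2^2$ is concave on $\mathcal{X}$. Extend it to $\mathbb{R}^n$ as the minimum of its tangent planes at the points of $\mathcal{X}$. Take $Q$ from Lemma~\ref{le:grid} with $\gamma=\epsilon/\mu$, and set
\[
p=f_{ccv}+\mu Q .
\]
Adding one concave function to all the pieces preserves their concavity and their number, and (\ref{eq:Q}) gives (\ref{eq:interp}). In particular, $\min(p+h)\ge\min(f+h)-\epsilon$.

For the reverse inequality, let $x^*$ minimize $f+h$. Round each coordinate of $x^*$ at random to one of its two neighboring nodes, preserving its mean. The result is a random point $g\in G$ with $\mathbb{E}g=x^*$. By (\ref{eq:gaps}),
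\[
\mathbb{E}\|g-x^*\|_2^2\le\frac n4\Big(\frac5{4q}\Big)^2\le\frac{n}{2q^2}.
\]
Jensen's inequality for the concave function $f+h-2\mu\|x\|_2^2$ yields
\[
\mathbb{E}(f+h)(g)\le(f+h)(x^*)+\mu n/q^2 .
\]
Since $p=f$ on $G$, this proves (\ref{eq:value}). The last assertion follows from (\ref{eq:value}) and $f\le p+\epsilon$. \qed
\end{proof}

As in \cite{Bunin}, the proof splits $f$ into a concave and a convex part, and it uses only a bound on the Hessian. On $\mathcal{X}$, each piece is $f_{ccv}$ plus a linear term plus a tent or parabola in one linear form. The coefficients of $Q$ are bounded by a polynomial in $n$, $q$ and $\mu/\epsilon$. Affine pieces could not give such a result: if $p$ and $f$ are both convex, then (\ref{eq:value}) for all linear $h$ implies $|p-f|\le\epsilon$ by conjugate duality.

The same $p$ can replace a constraint. If $f$ has Lipschitz constant $\kappa$ in the maximum norm, then (\ref{eq:interp}) shows that $\{x\in\mathcal{X}:p(x)\le\kappa/q\}$ contains a point within $1/q$ of each point where $f\le0$. On this set, $f\le\kappa/q+\epsilon$.

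We next remove all regularity assumptions.

\begin{theorem}[Approximation of bounded functions]\label{th:bounded}
For every bounded $f:\mathcal{X}\to\mathbb{R}$ and every $\delta>0$, there is a piecewise-concave $\delta$-epi-approximation of $f$ with $2n\lceil1/\delta\rceil+1$ pieces and no auxiliary variables.
\end{theorem}

\begin{proof}
We prove a more general statement for later use. Write $z=(x,y)\in\mathbb{R}^n\times\mathbb{R}^r$. Let $G$ be a grid from Lemma~\ref{le:grid} in dimension $d$, and let $T$ be an affine bijection of $\mathbb{R}^d$ that maps $[0,1]^d$ into itself. Put
\[
G'=\{\zeta\in[0,1]^d:T\zeta\in G\},
\]
and let $\zeta_x$ denote the first $n$ coordinates of $\zeta$. We claim that if
\begin{equation}\label{eq:dense}
\min_{\zeta\in G'}\|x-\zeta_x\|_\infty\le3\delta/4\quad\mbox{for all }x\in\mathcal{X},
\end{equation}
then $f$ has a $\delta$-epi-approximation (\ref{eq:lift}) with $2dq+1$ pieces. The theorem is the case where $r=0$, $T$ is the identity and $q=\lceil1/\delta\rceil$. There, (\ref{eq:dense}) follows from (\ref{eq:gaps}).

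Choose $M>0$ so that $M\|Tz-T\zeta\|_2^2\ge\sup f-\inf f$ whenever $\|z-\zeta\|_\infty>\delta/4$. Define
\begin{align*}
a_\zeta&=\inf\{f(x):x\in\mathcal{X},\ \|x-\zeta_x\|_\infty\le3\delta/4\},\\
F(z)&=\min_{\zeta\in G'}\big(a_\zeta+M\|Tz-T\zeta\|_2^2\big).
\end{align*}
The function $F(z)-M\|Tz\|_2^2$ is a minimum of affine functions, and so it is concave. Take $Q$ from Lemma~\ref{le:grid} with $\gamma=\delta/(2M)$, and set
\[
p(z)=F(z)-M\|Tz\|_2^2+MQ(Tz).
\]
This function has $2dq+1$ concave pieces. It equals $F$ on $G'$ and is at least $F-\delta/2$ on $[0,1]^d$. Let $v$ be given by (\ref{eq:lift}), and fix $x\in\mathcal{X}$.

For a point $\zeta$ attaining the minimum in (\ref{eq:dense}), we have $v(\zeta_x)\le p(\zeta)\le a_\zeta\le f(x)$. This gives (\ref{eq:E1}).

For (\ref{eq:E2}), choose $z=(x,y)\in[0,1]^d$ with $p(z)=v(x)$, and let $\zeta$ attain the minimum in $F(z)$. If $\|z-\zeta\|_\infty>\delta/4$, then $f(x)\le F(z)\le v(x)+\delta$, and we take $x''=x$. Otherwise, choose $x''\in\mathcal{X}$ within $3\delta/4$ of $\zeta_x$ with $f(x'')\le a_\zeta+\delta/2$. Then $\|x''-x\|_\infty\le\delta$ and
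\[
f(x'')\le F(z)+\delta/2\le v(x)+\delta .
\]
This proves the claim. \qed
\end{proof}

Here all the information about $f$ is held in one concave summand shared by the pieces. For a general $f$, that summand is a minimum of exponentially many affine functions. Theorem~\ref{th:bounded} therefore bounds the number of constraints, whereas Theorem~\ref{th:smooth} also controls the cost of evaluating them.

Auxiliary variables allow a coarse grid in $\mathbb{R}^d$ to project onto a fine net in $\mathbb{R}^n$. To treat smooth functions at the same time, we say that $v$ \emph{reproduces the interior minima of $f$ to within $\epsilon$} if
\begin{equation}\label{eq:interior}
\Big|\min_{\mathcal{X}}(v+c^Tx)-\min_{\mathcal{X}}(f+c^Tx)\Big|\le\epsilon
\end{equation}
for every $c$ such that the second minimum is attained in the interior of $\mathcal{X}$.

\begin{theorem}[Approximation with auxiliary variables]\label{th:aux}
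Let $r\ge0$ and $d=n+r$.
\begin{enumerate}[(a)]
\item If $f$ is bounded and $0<\delta\le1$, then $f$ has a $\delta$-epi-approximation (\ref{eq:lift}) of size at most $35d\delta^{-n/d}$.
\item If $f$ is $\mathcal{C}^2$ with $\nabla^2f\preceq2\mu I$ and $0<\epsilon\le\mu n$, then some approximation (\ref{eq:lift}) of size at most $35d(\mu n/\epsilon)^{n/(2d)}$ reproduces its interior minima to within $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $L=\log_2(2/\delta)$ and
\[
a=2^{\lceil nL/d\rceil+1},\qquad b=2^{\lfloor rL/d\rfloor},\qquad q=2a .
\]
Then
\begin{equation}\label{eq:ab}
b^n\le a^r,\qquad ab\ge2/\delta,\qquad a\le8\delta^{-n/d}.
\end{equation}
Write $\langle\cdot\rangle$ for the fractional part. For $1\le j\le n$ and $1\le k\le r$, let $\omega_{jk}=\langle a^{k-1}/b^j\rangle$. For fixed $j$, the nonzero $\omega_{jk}$ are distinct negative powers of 2, so their sum is at most 1. Hence the affine bijection
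\begin{align*}
T_j(x,y)&=\frac12\Big(1+x_j-\sum_k\omega_{jk}y_k\Big),\\
T_{n+k}(x,y)&=\frac12y_k
\end{align*}
maps $[0,1]^d$ into itself. The linear part of its inverse has nonnegative entries.

We verify (\ref{eq:dense}). Given $x\in\mathcal{X}$, choose integers $0\le t_j<a$ and $0\le e_j<b$ with
\[
bt_j+e_j\le abx_j\le bt_j+e_j+1 .
\]
The integer $U=\sum_je_jb^{j-1}$ is less than $b^n\le a^r$. It can therefore be written as $U=\sum_ku_ka^{k-1}$ with digits $0\le u_k<a$. Set
\[
\xi_j=\frac{t_j+\langle U/b^j\rangle}{a},\qquad y_k=\frac{u_k}{a}.
\]
Since $e_j/b\le\langle U/b^j\rangle<(e_j+1)/b$, we have
\[
(\xi,y)\in[0,1)^d,\qquad\|\xi-x\|_\infty\le\frac1{ab}\le\frac\delta2 .
\]
Moreover, $\sum_k\omega_{jk}u_k\equiv U/b^j\equiv a\xi_j$ modulo 1. All coordinates of $T(\xi,y)$ are thus multiples of $1/q$.

By (\ref{eq:nodes}), a point of $G$ is obtained from $T(\xi,y)$ by increasing each coordinate by at most $\eta/4$. Its preimage is coordinatewise at least $(\xi,y)$ and tends to $(\xi,y)$ as $\eta\to0$. Only finitely many points $(\xi,y)$ occur. For small enough $\eta$, all these preimages therefore lie in $[0,1]^d$, and (\ref{eq:dense}) holds. The claim proved under Theorem~\ref{th:bounded} now gives an approximation of size
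\[
4da+1+2d\le35d\delta^{-n/d}.
\]

(b) Use the same $T$ and $G$ with $\delta=\sqrt{\epsilon/(\mu n)}$. Choose $M>0$ so that $\mu\|x\|_2^2-M\|Tz\|_2^2$ is concave in $z=(x,y)$. With $f_{ccv}$ as in the proof of Theorem~\ref{th:smooth} and $\gamma=\epsilon/M$, set
\[
p(z)=f_{ccv}(x)+\mu\|x\|_2^2-M\|Tz\|_2^2+MQ(Tz).
\]
Then $v\ge f-\epsilon$ on $\mathcal{X}$, and $v(\zeta_x)\le f(\zeta_x)$ for $\zeta\in G'$. At an interior minimizer $x^*$, the gradient of $f+c^Tx$ vanishes. By (\ref{eq:dense}), the value of $f+c^Tx$ at some $\zeta_x$ exceeds its minimum by at most $\mu\|\zeta_x-x^*\|_2^2\le\mu n\delta^2=\epsilon$. This proves (\ref{eq:interior}). \qed
\end{proof}

For the lower bounds we use a known restriction on the holes in a union of convex sets. Sharper forms are due to Kovalev \cite{Kovalev} and to Lawrence and Morris \cite{LM}, and \cite{KP} gives a recent account. We include the short standard argument.

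\begin{lemma}[Counting components]\label{le:count}
Let $K$ be obtained from $[0,1]^d$ by removing $n_p$ open convex sets, and let $m=n_p+2d$. If $K$ is a disjoint union of $N$ nonempty compact sets, then
\[
N\le\binom md\le\Big(\frac{em}{d}\Big)^d .
\]
\end{lemma}

\begin{proof}
By Alexander duality, the reduced homology group of $\mathbb{R}^d\setminus K$ in degree $d-1$ has rank at least $N$. This complement is the union of $m$ open convex sets, including $2d$ half-spaces. By the nerve theorem, it is homotopy equivalent to a simplicial complex on at most $m$ vertices. Such a complex has at most $\binom md$ simplices of dimension $d-1$. \qed
\end{proof}

\begin{theorem}[Optimality for any number of auxiliary variables]\label{th:lower}
Let $v$ be of the form (\ref{eq:lift}), with size $m$ and $d=n+r$.
\begin{enumerate}[(a)]
\item If $v$ is a $\delta$-epi-approximation of the 1-Lipschitz function $f(x)=\max_j{\rm dist}(x_j,8\delta\mathbb{Z})$, then
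\[
m\ge\frac d{22}\,\delta^{-n/d}.
\]
The same bound holds for the separable function $f(x)=\sum_j{\rm dist}(x_j,8\delta\mathbb{Z})$.
\item Let $f$ be any $\mathcal{C}^2$ function with $\nabla^2f\succeq2\lambda I$ on $\mathcal{X}$, where $\lambda>0$. If $v$ reproduces its interior minima to within $\epsilon$, then
\[
m\ge\frac d{16}\Big(\frac{\lambda n}{\epsilon}\Big)^{n/(2d)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $K=\{z\in[0,1]^d:p(z)\le\delta\}$. It is obtained from the cube by removing the open convex sets $\{p_i>\delta\}$. If some coordinate $x_j$ belongs to $4\delta+8\delta\mathbb{Z}$, then $f\ge3\delta$ within distance $\delta$ of $x$, and (\ref{eq:E2}) gives $v(x)\ge2\delta$. Hence $K$ avoids these hyperplanes, and its intersections with the cells between them are compact.

By (\ref{eq:E1}), $K$ meets each cell that contains a zero of $f$ in $\mathcal{X}$. There are at least $(8\delta)^{-n}$ such cells. Lemma~\ref{le:count} gives $m\ge(d/e)(8\delta)^{-n/d}$. The bound follows because $n\le d$ and $8e<22$.

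(b) The function $v$ is continuous. Let $V$ be the set of points that are the unique minimizer of $v+c^Tx$ over $\mathcal{X}$ for some $c\in\mathbb{R}^n$. We first show that
\begin{equation}\label{eq:V}
|V|\le(em/d)^d .
\end{equation}
Take distinct $x^1,\dots,x^N\in V$. For each $k$, there is an affine function $l_k$ that equals $v$ at $x^k$ and is strictly smaller elsewhere in $\mathcal{X}$. Let $l=\max_kl_k$ and
\[
K=\{(x,y)\in[0,1]^d:p(x,y)\le l(x)\}.
\]
The projection of $K$ to $\mathcal{X}$ is exactly $\{x^1,\dots,x^N\}$. Since $l$ is convex, each set $\{p_i>l\}$ is open and convex. Lemma~\ref{le:count} bounds $N$ and proves (\ref{eq:V}).

The function $c\mapsto\min_{\mathcal{X}}(v+c^Tx)$ is concave, and every minimizer is one of its supergradients. At the dense set of points $c$ where it is differentiable, the minimizer is therefore unique. Since $V$ is finite, passing to a limit shows that for every $c$ some minimizer lies in $V$.

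Now let $\bar x$ be an interior point of $\mathcal{X}$, and put $c=-\nabla f(\bar x)$. Then $\bar x$ minimizes $f+c^Tx$, and (\ref{eq:interior}) gives $v(\bar x)\ge f(\bar x)-\epsilon$. As $\bar x$ is arbitrary, $v\ge f-\epsilon$ on $\mathcal{X}$ by continuity. If $x\in V$ minimizes $v+c^Tx$, then
\[
\lambda\|x-\bar x\|_2^2\le f(x)+c^Tx-f(\bar x)-c^T\bar x\le2\epsilon .
\]
The balls of radius $\sqrt{2\epsilon/\lambda}$ about the points of $V$ thus cover the interior of $\mathcal{X}$. The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$, so
\[
|V|\ge\Big(\frac{\lambda n}{4\pi e\epsilon}\Big)^{n/2}.
\]
Combining this with (\ref{eq:V}) and $e\sqrt{4\pi e}<16$ finishes the proof. \qed
\end{proof}

Taking $f=\mu\|x\|_2^2$ in part (b), we see that both parts of Theorem~\ref{th:aux} are sharp up to absolute constants. With $r=0$, the same follows for the piece counts in Theorems~\ref{th:smooth} and~\ref{th:bounded}, once $\epsilon/(\mu n)$ and $\delta$ are below an absolute constant. For $\delta\le1/e$, the minimum of $d\delta^{-n/d}$ over $r$ has order $n\log(1/\delta)$. This endpoint is the size familiar from the liftings of Ben-Tal and Nemirovski \cite{BTN}.

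The function in Theorem~\ref{th:lower}(a) depends on $\delta$. For $r=0$, the order $1/\delta$ is already forced by a fixed smooth function with two convex directions.

\begin{theorem}[Exact order for individual $\mathcal{C}^2$ functions]\label{th:each}
Let $f$ be $\mathcal{C}^2$ over $\mathcal{X}$, and suppose that its Hessian has at least two positive eigenvalues at some point. There is a constant $c_f>0$ such that, for all small $\delta$, every piecewise-concave $\delta$-epi-approximation of $f$ without auxiliary variables has at least $c_f/\delta$ pieces. The least number of pieces is therefore of exact order $1/\delta$.
\end{theorem}

\begin{proof}
By continuity, there are a closed cube $K$ in the interior of $\mathcal{X}$, a two-dimensional subspace $E$ and a number $\lambda>0$ such that $w^T\nabla^2f(x)w\ge\lambda\|w\|_2^2$ for $x\in K$ and $w\in E$. Let $\kappa\ge1$ be a Lipschitz constant of $f$ in the maximum norm. Put $\tau=n\delta$, and take $\delta$ so small that the $\tau$-neighborhood of $K$ lies in $\mathcal{X}$. Let $p$ be a $\delta$-epi-approximation, and write $h_i=p_i-f$.

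Given $x\in K$, choose $i$ with $p_i(x)=p(x)$. By (\ref{eq:E2}), $h_i(x)\ge-2\kappa\tau$. By (\ref{eq:E1}), $p_i(x')\le f(x)+\delta$ at some point with $\|x'-x\|_1\le\tau$. This point lies in the convex hull of the points $x+\tau u$, where $u$ ranges over the $2n$ signed coordinate vectors. Concavity gives $p_i(x+\tau u)\le f(x)+\delta$ for one such $u$, and so $h_i(x+\tau u)\le2\kappa\tau$. Hence $K$ is covered by the sets
\begin{align*}
Z_i&=\{x\in K:|h_i(x)|\le4\kappa\tau\},\\
Z_{i,u}&=\{x\in K:h_i(x)>4\kappa\tau,\ h_i(x+\tau u)\le2\kappa\tau\}.
\end{align*}
We show that each has volume $O(\tau)$.

If $x\in Z_{i,u}$, then $p_i(x+\tau u)-p_i(x)<-\kappa\tau$. By concavity, $p_i$ decreases at rate at least $\kappa$ beyond $x+\tau u$ in the direction $u$. Thus $h_i(x+su)\le2\kappa\tau$ whenever $s\ge\tau$ and $x+su\in\mathcal{X}$. Every line parallel to $u$ therefore meets $Z_{i,u}$ in a set of diameter at most $\tau$, and ${\rm vol}(Z_{i,u})\le\tau$.

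For $Z_i$, consider a section of $K$ by a plane parallel to $E$. Use polar coordinates about a maximizer of $h_i$ on this section. Along a ray with radial coordinate $\rho$, the function $h_i+\lambda\rho^2/2$ is concave with nonpositive initial slope, so it is nonincreasing. Two points of $Z_i$ on the ray, at radii $\rho_1<\rho_2$, consequently satisfy
\[
\lambda(\rho_2^2-\rho_1^2)/2\le8\kappa\tau .
\]
The section of $Z_i$ thus has area at most $16\pi\kappa\tau/\lambda$. By Fubini's theorem, ${\rm vol}(Z_i)\le C\tau$, where $C$ depends only on $n$, $\kappa$ and $\lambda$.

Summing gives ${\rm vol}(K)\le n_p(C+2n)n\delta$, which is the lower bound. Theorem~\ref{th:bounded} supplies the upper bound. \qed
\end{proof}

One positive eigenvalue would not be enough, since $O(\delta^{-1/2})$ tangent planes approximate $x_1^2$ uniformly to within $\delta$.

A small number of pieces does not make the approximating problem easy to solve. Let $\rho=1/(4q)$, take $\gamma=\rho^2/4$ in Lemma~\ref{le:grid}, and put $p^0=Q-\|x\|_2^2$. For $g\in G$, put
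\[
p^g=p^0+\min\{0,\|x-g\|_2^2-\rho^2\}.
\]
Each of these functions is $Q$ plus a concave function. The minimum of $p^0$ over $\mathcal{X}$ is at least $-\rho^2/4$, while that of $p^g$ is at most $-\rho^2$. Their pieces differ only in the ball of radius $\rho$ about $g$, and these balls are disjoint. By the usual adversary argument \cite{NY}, a deterministic method that queries values and supergradients of the pieces needs at least $(q+1)^n\ge(n_p/(2n))^n$ queries to find the optimal value to within $\rho^2/4$. In this black-box setting, the exponential cost of the enumeration in \cite{ERCP} is therefore unavoidable, however few the constraints are per variable, provided $n_p\ge 2n+1$.

Because Theorem~\ref{th:bounded} allows discontinuous functions, it also applies to constrained problems, with no assumption on the number or form of the constraints.

\begin{corollary}[Reverse convex approximation of a bounded problem]
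Let $\mathcal{F}\subseteq\mathcal{X}$ be nonempty, let $f:\mathcal{F}\to\mathbb{R}$ be bounded with infimum $f^*$, and let $\delta>0$. Put $n_p=2n\lceil1/\delta\rceil+1$.
\begin{enumerate}[(a)]
\item There are concave $p_1,\dots,p_{n_p}$ such that the program
\[
\min\{t:x\in\mathcal{X},\ p_i(x)\le t,\ i=1,\dots,n_p\}
\]
has optimal value within $\delta$ of $f^*$. Each optimal $x$ is within $\delta$, in the maximum norm, of a point of $\mathcal{F}$ at which $f\le f^*+2\delta$.
\item There are $n_p$ concave inequality constraints in $x$ alone whose solution set in $\mathcal{X}$ is within Hausdorff distance $\delta$ of $\mathcal{F}$, in the maximum norm.
\end{enumerate}
\end{corollary}

\begin{proof}
Extend $f$ to $\mathcal{X}$ by the value $f^*+3\delta$ outside $\mathcal{F}$, and take $p$ from Theorem~\ref{th:bounded}. Conditions (\ref{eq:E1}) and (\ref{eq:E2}) give $|\min_{\mathcal{X}}p-f^*|\le\delta$. If $x\in\mathcal{X}$ and $p(x)\le f^*+\delta$, then (\ref{eq:E2}) provides $x''$ within $\delta$ of $x$ with $f(x'')\le f^*+2\delta$. Such a point must belong to $\mathcal{F}$, which proves (a).

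For (b), apply the same construction to $f=0$ on $\mathcal{F}$, and use the constraints $p_i(x)-\delta\le0$. We have just shown that each of their solutions in $\mathcal{X}$ is within $\delta$ of $\mathcal{F}$. Conversely, (\ref{eq:E1}) provides a solution within $\delta$ of each point of $\mathcal{F}$. \qed
\end{proof}

\end{document}
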